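\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

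\title{\LARGE\bf How Much Speed Information Removes Deception\\ in the Two-Attacker Reach-Avoid Game?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This letter considers the half-plane reach-avoid game between one Defender and two slower Attackers whose maximum speeds are private. We ask how many bits about these speeds the Defender must receive before play in order to guarantee as many captures as under complete information. Strategies are deterministic and nonanticipative, and the Defender receiving the message is made faster by a factor $1+\eps$. If the ratio of the two speeds is known, or if the fully informed Defender must name its capture order in advance, one bit is enough for every $\eps>0$. The general game behaves differently. When the public lower bounds on the speeds are below $1/3$, there is a nonempty open set of initial states at each of which the number of bits needed is $\log_2(1/\eps)+O(1)$ as $\eps\to0$. At these states no finite message suffices when $\eps=0$. The upper bound holds at every state and is attained by rounding the speed of one Attacker. The lower bound comes from an arc of critical speed pairs that is missing from the description of the game by two capture orders.
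\end{abstract}

\section{Introduction}

In a reach-avoid game, attackers try to enter a target region and defenders try to intercept them \cite{isaacs}. With two Attackers and one Defender (2A1D), the Defender must decide whom to capture first. The barriers and optimal strategies for a given order are studied under complete information in \cite{garcia,yan,deng}.

When the maximum speeds are private, the Attackers can gain by moving slowly. Shishika et al.\ \cite{shishika} showed this for a turret facing two attackers with a common unknown speed. Wu, Tan, Wang and Han \cite{wu} treat a simple-motion Defender and two different unknown speeds. They assign to each capture order a curve of critical speed pairs, take the upper envelope of the two curves as the boundary of the region in which both Attackers can be captured, and give conditions under which the Defender is forced to guess.

These works show that the Defender lacks information, but they do not say how much. The picture in \cite{wu} suggests a short answer: there are infinitely many speed pairs but only two orders, so one bit should remove the dilemma. We show that this is right for the game in which the order is chosen at the start, and wrong for the game in which it may be chosen during play.

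That a pursuer can gain by leaving the order open was discovered by Breakwell and Hagedorn \cite{bh} in a minimum-time game with complete information. The choice of order is also discussed in \cite{shevchenko}, and recently in \cite{agasti} for evaders who do not cooperate. Measuring missing information by the length of a message is the idea of advice complexity, which is applied to planar search in \cite{pelc}. We know of no earlier bound on the length of the message needed in a reach-avoid game with unknown speeds.

This letter makes three contributions.
(i) At every state and for every speed margin $\eps>0$, a message of $\log_2(1/\eps)+O(1)$ bits (as $\eps\to0$) suffices. One bit suffices if the speed ratio is known, and none is needed if one speed is known (Theorem~\ref{thm:upper}).
(ii) On an open set of states near an explicit configuration, the true boundary in the speed plane has a third arc, which we determine to leading order (Theorem~\ref{thm:arc}). This corrects \cite[Lemma 5]{wu}.
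(iii) At each of these states, if the public lower bounds are below $1/3$, the general bound in (i) is optimal up to an additive constant (Theorem~\ref{thm:lower}). This is the main result.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:prelim} collects general tools. Section~\ref{sec:balanced} analyzes the explicit configuration, and Section~\ref{sec:main} proves the three theorems.

\textit{Notations}. We write $\langle\mathbf a\rangle=\mathbf a/\|\mathbf a\|$ and $\one=(1,1)$. The symbol $\wedge$ is the componentwise minimum. When $i$ and $j$ appear together, $\{i,j\}=\{1,2\}$. A vector in $\mathbb R^6$ has three planar blocks, $\bp=[\bp_1,\bp_2,\bp_D]$. The operator $\nabla$ acts on the state.

\section{Problem Formulation}\label{sec:problem}

The game is that of \cite{wu}. The target is $\T=\{[x,y]\mid y\le0\}$ and the state is $\bx=[\bx_{A_1},\bx_{A_2},\bx_D]$. Initially $\bx_{A_i}\notin\T$ and $\bx_{A_i}\ne\bx_D$. The players use measurable controls with
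\begin{equation}
\dot\bx_{A_i}=\bu_i,\quad \|\bu_i\|\le v_i,\qquad \dot\bx_D=\bu_D,\quad\|\bu_D\|\le1,
\end{equation}
where $\bv=(v_1,v_2)\in(0,1)^2$. An Attacker is captured if it meets the Defender strictly before it first touches $\T$. For convenience all controls are defined on $[0,\infty)$.

\begin{assumption}
The Defender knows that $\bv$ lies in $\mathcal V=[v_1^{\rm pub},1)\times[v_2^{\rm pub},1)$, where $v_i^{\rm pub}\in(0,1)$.
\end{assumption}

\begin{assumption}
A \emph{strategy} of the Defender is a nonanticipative map from $(\bu_1,\bu_2)$ to $\bu_D$ \cite{ek}. That is, inputs that agree a.e.\ on $[0,t]$ give outputs that agree a.e.\ on $[0,t]$.
\end{assumption}

A strategy may therefore use all past positions and velocities. It \emph{secures} $k$ against $\bv$ if it captures at least $k$ Attackers for all controls with $\|\bu_i\|\le v_i$. The complete information value $J^*(\bx,\bv)$ is the largest $k$ that some strategy secures against $\bv$. It is nonincreasing in each speed.

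\begin{definition}
Let $\eps\ge0$. A strategy \emph{$\eps$-serves} $\bv$ if it secures $J^*(\bx,\bv)$ against $\bv/(1+\eps)$. For $\mathcal S\subseteq\mathcal V$, let $N(\bx,\eps,\mathcal S)$ be the least size of a list of strategies such that every $\bv\in\mathcal S$ is $\eps$-served by one of them.
\end{definition}

By rescaling time, slowing the Attackers by the factor $1+\eps$ is the same as giving the Defender speed $1+\eps$. A message sent before play selects a strategy from a list. Hence $\lceil\log_2N\rceil$ is the number of bits that an ally who knows $\bv$ must send to make deception unprofitable. Our question is how this number behaves as $\eps\to0$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Parallel pursuit and feasible orders}

We use the classical parallel pursuit \cite{petrosyan}, which requires no knowledge of $\bv$. Let $\bd=\bx_{A_i}-\bx_D$ at the start of the pursuit. The Defender plays $\bu_D=\bu_i+k(\bu_i)\langle\bd\rangle$, where $k(\bu_i)\ge1-\|\bu_i\|$ is the positive number that makes $\|\bu_D\|=1$.

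Against a constant velocity $\bu$, the players meet at time $T_\bu=\|\bd\|/k(\bu)$ at the point $\bP_\bu=\bx_{A_i}+T_\bu\bu$. No strategy meets this Attacker earlier, because $t-\|\bd+t\bu\|$ is strictly increasing and vanishes at $T_\bu$. Against a general control, the meeting point and time are an average of these:
\begin{equation}\label{eq:average}
(\bP,T)=\int_0^T(\bP_{\bu_i(t)},T_{\bu_i(t)})\,\frac{k(\bu_i(t))}{\|\bd\|}\,dt ,
\end{equation}
where the weights integrate to one. Let $\pi_i$ be parallel pursuit of $A_i$ followed by parallel pursuit of $A_j$.

\begin{definition}
Order $i$ is \emph{feasible} if, for all $\|\bu\|\le v_i$ and $\bq\in\partial\T$, we have $\bP_\bu\notin\T$ and
\begin{equation}
\Sigma_i(\bu,\bq)\triangleq\frac{\|\bx_{A_j}-\bq\|}{v_j}-T_\bu-\|\bP_\bu-\bq\|>0 .
\end{equation}
Put $J^{\rm ord}=2$ if some order is feasible, and $J^{\rm ord}=\min\{J^*,1\}$ otherwise.
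\end{definition}

This is the geometric condition for a given order that underlies the two critical curves of \cite{wu}. The next lemma recalls its meaning.

\begin{lemma}\label{lem:parallel}
(i) If $\bP_\bu\notin\T$ for all $\|\bu\|\le v_i$, parallel pursuit captures $A_i$. Otherwise $A_i$ has a constant control under which it cannot be captured.

(ii) If order $i$ is feasible, $\pi_i$ secures $2$. If some strategy secures $2$ and never captures $A_j$ before $A_i$, then order $i$ is feasible.
\end{lemma}
\begin{proof}
(i) In the first case $\bP\notin\T$ for every control, by \eqref{eq:average}. If $A_i$ could touch $\T$ before the meeting, it could stop there and produce $\bP\in\T$. In the second case take $\bu$ with $\bP_\bu\in\T$.

(ii) Suppose order $i$ is feasible. By \eqref{eq:average} and convexity, $T+\|\bP-\bq\|<\|\bx_{A_j}-\bq\|/v_j$ for all $\bq\in\partial\T$. So at time $T$ the Attacker $A_j$ has not touched $\T$, and the Defender can reach each point of $\partial\T$ strictly before it. Part (i) then applies to $A_j$.

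For the last claim, (i) gives $\bP_\bu\notin\T$. Let $A_i$ use the constant velocity $\bu$, and let $A_j$ run to $\bq$ at full speed, with arrival time $t_\bq$. The capture times satisfy $T_\bu\le t_i\le t_j<t_\bq$. Follow $A_i$ on $[T_\bu,t_i]$, the Defender on $[t_i,t_j]$ and $A_j$ on $[t_j,t_\bq]$. This path joins $\bP_\bu$ to $\bq$ and is shorter than $t_\bq-T_\bu$.
\end{proof}

\subsection{The capture margins}

The Hamiltonian of the game is
\begin{equation}
H(\bp,\bv)=\|\bp_D\|-v_1\|\bp_1\|-v_2\|\bp_2\| .
\end{equation}
For unit vectors $\bff$ and $\bg=[g_x,g_y]$, put $\rho=2(v_i-\bff\cdot\bg)/(1-v_i^2)$. Let $\bp^i(\bff,\bg,\bv)$ have the blocks
\begin{equation}\label{eq:covector}
\begin{gathered}
\bp_i=-\rho\bff,\qquad \bp_D=\bg+\rho\bff,\\
\bp_j=\big[-g_x,\ (v_j^{-2}-g_x^2)^{1/2}\big].
\end{gathered}
\end{equation}
The roots in $s$ of $\|\bg+s\bff\|^2=(1+v_is)^2$ are $0$ and $\rho$. Since $\|\bp_j\|=1/v_j$, it follows that $H(\bp^i,\bv)=0$ when $\rho\ge0$. Define the \emph{margin} of order $i$ by
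\begin{equation}\label{eq:margin}
V_i(\bx,\bv)\triangleq\min_{\bff,\bg}\ \bp^i(\bff,\bg,\bv)\cdot\bx .
\end{equation}

\begin{lemma}\label{lem:margin}
We have $V_i\le\Sigma_i(\bu,\bq)$ for all $\bu,\bq$. If the minimum in \eqref{eq:margin} is attained with $\rho>0$, then $V_i=\min\Sigma_i$.
\end{lemma}
\begin{proof}
Write $\bP_\bu=\bx_D+T_\bu\be$, so that $\|\be\|=1$ and $\bd=T_\bu(\be-\bu)$. Since $\bp_j\cdot\bq=-\bg\cdot\bq$ on $\partial\T$,
\begin{align}
\bp^i\cdot\bx={}&\bp_j\cdot(\bx_{A_j}-\bq)-\bg\cdot(\bq-\bP_\bu)\nonumber\\
&-T_\bu\big[(\bg+\rho\bff)\cdot\be-\rho\bff\cdot\bu\big].\label{eq:identity}
\end{align}
Given $\bu$ and $\bq$, choose $\bg$ with $\bg\cdot(\bq-\bP_\bu)=\|\bq-\bP_\bu\|$. By continuity there is $m\ge0$ with $m=v_i\|\bb\|$, where $\bb=(1+m)\be-\bg$. If $\bb\ne0$, take $\bff=\langle\bb\rangle$. Then $\|\bg+\bb\|=1+v_i\|\bb\|$ forces $\rho=\|\bb\|$. If $\bb=0$, take $\bff$ with $\bff\cdot\bg=v_i$. In both cases $\rho\bff=\bb$, so the bracket in \eqref{eq:identity} is at least $1$ and $\bp^i\cdot\bx\le\Sigma_i$.

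Conversely, given a minimizer with $\rho>0$, take $\bu=v_i\bff$. Choose $\bq$ so that $\bx_{A_j}-\bq$ is a positive multiple of $\bp_j$. The bracket is now at most $1$, so $\bp^i\cdot\bx\ge\Sigma_i$.
\end{proof}

\subsection{Certificates for the Attackers}

To save one of themselves, the Attackers must defeat both orders at once. The following condition allows this. The proof is a standard step-by-step minimax argument; see, e.g., \cite{ks}.

\begin{definition}
Vectors $\bp^1,\bp^2\in\mathbb R^6$ are \emph{compatible} at $\bv$ with gap $\Gamma\ge0$ if $H(a\bp^1+b\bp^2,\bv)\le-\Gamma\min\{a,b\}$ for all $a,b\ge0$.
\end{definition}

\begin{lemma}\label{lem:response}
Let $\bp^1,\bp^2$ be compatible at $\bv$ with gap $\Gamma$.

(i) Let $\omega>0$, $\bv'\in(0,1)^2$ and $L=(\|\bp^1\|+\|\bp^2\|)\|\bv-\bv'\|$. Against any strategy, Attackers with speeds $\bv'$ have controls such that, for all $t\ge0$,
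\begin{align*}
\bp^i\cdot(\bx(t)-\bx(0))&\le\omega+Lt,\qquad i=1,2,\\
(\bp^1+\bp^2)\cdot(\bx(t)-\bx(0))&\le\omega+Lt-\Gamma t .
\end{align*}

(ii) If each $\bp^i$ has the form \eqref{eq:covector} and $\bp^i\cdot\bx<0$ for $i=1,2$, then $J^*(\bx,\bv)\le1$.
\end{lemma}
\begin{proof}
(i) Fix $\|\bu_D\|\le1$ and let $\bxi=[v_1\bz_1,v_2\bz_2,\bu_D]$ with $\|\bz_i\|\le1$. Consider the three affine functions $\bp^1\cdot\bxi$, $\bp^2\cdot\bxi$ and $(\bp^1+\bp^2)\cdot\bxi+\Gamma$ of $(\bz_1,\bz_2)$. Their convex combination with weights $\theta_1,\theta_2,\theta_3$ has minimum at most
\[
H\big((\theta_1+\theta_3)\bp^1+(\theta_2+\theta_3)\bp^2,\bv\big)+\theta_3\Gamma\le0 .
\]
By the minimax theorem, some reply $(\bz_1,\bz_2)$ makes all three nonpositive.

Divide time into equal steps. The Attackers rest during the first step. In each later step they use $v_i'\bz_i$, where $(\bz_1,\bz_2)$ is the reply to the Defender's mean velocity in the previous step. Sum the three inequalities over the steps. The unmatched motion lasts at most two steps and contributes at most $\omega$ if the steps are short. Using $\bv'$ instead of $\bv$ contributes at most $Lt$.

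(ii) By (i) with $\bv'=\bv$, the Attackers keep both $\bp^i\cdot\bx$ negative up to the first capture, if there is one. If $A_i$ is captured at that moment, then $\bp^i\cdot\bx=\bp_j\cdot\bx_{A_j}+\bg\cdot\bx_D<0$. From then on $A_j$ uses $-v_j\langle\bp_j\rangle$, so $\bp_j\cdot\bx_{A_j}+\bg\cdot\bx_D$ cannot increase. If $\bx_{A_j}=\bx_D=[x,y]$, this expression equals $y\,((v_j^{-2}-g_x^2)^{1/2}+g_y)$. The second factor is positive, so $y<0$ and $A_j$ is not captured.
\end{proof}

\section{The Balanced State}\label{sec:balanced}

We work near the state and speeds
\begin{equation}
\bar\bx=\big[[-2\sqrt2,5],\,[2\sqrt2,5],\,[0,3]\big],\qquad\bar\bv=(\tfrac13,\tfrac13).
\end{equation}
Define the unit vectors
\[
\be_i=\frac{[(-1)^i\sqrt2,\ 1]}{\sqrt3},\qquad \bw_i=\frac{[(-1)^i\sqrt2,\ -5]}{3\sqrt3}.
\]
Here $\be_i$ is the heading of $A_i$ when it is chased first, and $\bw_i$ is its heading when it runs for the target. The state is chosen so that
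\begin{equation}\label{eq:angles}
\be_1\cdot\be_2=\be_1\cdot\bw_1=\be_2\cdot\bw_2=-\tfrac13 .
\end{equation}
Put
\begin{align*}
\bar\bp^1&=[-3\be_1,-3\bw_2,2\be_1],&\bxi^1&=[\tfrac13\be_1,\tfrac13\bw_2,\be_1],\\
\bar\bp^2&=[-3\bw_1,-3\be_2,2\be_2],&\bxi^2&=[\tfrac13\bw_1,\tfrac13\be_2,\be_2].
\end{align*}
For $a,b\ge0$ with $a+b=1$, let $n_a=\|a\be_1+b\be_2\|\in[1/\sqrt3,1]$. By \eqref{eq:angles} there are unit vectors $\hat\bz_1,\hat\bz_2,\hat\bu$, depending on $a$, with
\begin{equation}\label{eq:mix}
\begin{aligned}
a\bar\bp^1+b\bar\bp^2&=n_a[-3\hat\bz_1,-3\hat\bz_2,2\hat\bu],\\
a\bxi^1+b\bxi^2&=n_a[\tfrac13\hat\bz_1,\tfrac13\hat\bz_2,\hat\bu].
\end{aligned}
\end{equation}
Thus $H(\cdot,\bar\bv)$ vanishes on the whole segment from $\bar\bp^1$ to $\bar\bp^2$. This is the sense in which the state is balanced.

We write a displacement of the state as
\begin{equation}\label{eq:coords}
\bze=\Big[\frac{\alpha_1\be_1+\beta_1\bw_1}{3},\frac{\alpha_2\bw_2+\beta_2\be_2}{3},\alpha_0\be_1+\beta_0\be_2\Big].
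\end{equation}
With $c_0=16/(513\sqrt3)$, define
\begin{align*}
\Lambda_1(\bze)&=c_0(34\beta_0+13\beta_1+\beta_2),\\
\Lambda_2(\bze)&=c_0(34\alpha_0+13\alpha_2+\alpha_1).
\end{align*}
Speed pairs are described by the affine coordinates
\begin{equation}
\eta_i=-9\sqrt3\,\big[(v_i-\tfrac13)+3(v_j-\tfrac13)\big],\quad i=1,2 .
\end{equation}
From now on $\bet$ and $\bet'$ denote the coordinates of $\bv$ and $\bv'$.

\subsection{Expansion of the margins}

\begin{lemma}\label{lem:base}
Near $(\bar\bx,\bar\bv)$ the function $V_i$ is smooth, $\nabla V_i$ is the minimizing vector in \eqref{eq:margin}, $H(\nabla V_i,\bv)=0$, and order $i$ is feasible if and only if $V_i>0$. At $(\bar\bx,\bar\bv)$,
\begin{gather}
V_i=0,\quad\nabla V_i=\bar\bp^i,\quad\frac{\partial V_i}{\partial\eta_i}=1,\quad\frac{\partial V_i}{\partial\eta_j}=0,\label{eq:first}\\
\nabla^2V_i\,\bxi^i=0,\qquad\bxi^j\cdot\nabla^2V_i\,\bze=-\Lambda_i(\bze).\label{eq:second}
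\end{gather}
\end{lemma}
\begin{proof}
By mirror symmetry it is enough to treat $i=1$. At $(\bar\bx,\bar\bv)$,
\begin{align*}
\bp^1\cdot\bar\bx={}&5\sqrt{9-g_x^2}-2\sqrt2\,g_x+3g_y\\
&-\tfrac{9\sqrt3}{2}\big(\tfrac13-\bff\cdot\bg\big)(\bff\cdot\be_1).
\end{align*}
The second line is at least $-6\sqrt3$, with equality only for $\bff=\be_1=-\bg$. The first line is at least $\psi(g_x)$, with equality when $g_y\le0$, where
\[
\psi(s)=5\sqrt{9-s^2}-2\sqrt2\,s-3\sqrt{1-s^2}.
\]
We have $\psi''(s)=3(1-s^2)^{-3/2}-45(9-s^2)^{-3/2}\ge3-45/8^{3/2}>0$. At $s=\sqrt{2/3}$ one finds $\psi=6\sqrt3$, $\psi'=0$ and $\psi''=198\sqrt3/25$. So the minimum of $\bp^1\cdot\bar\bx$ is $0$, attained only at $\bff=\be_1=-\bg$. There $\rho=3$ and $\bp^1=\bar\bp^1$.

Let $\bn=[-1,-\sqrt2]/\sqrt3$, $\bff=\be_1\cos\varphi+\bn\sin\varphi$ and $\bg=-\be_1\cos\vartheta-\bn\sin\vartheta$. To second order,
\[
\bp^1\cdot\bar\bx=\tfrac{\sqrt3}{2}\big[\tfrac{66}{25}\vartheta^2+\tfrac92(\varphi-\vartheta)^2+6\varphi^2\big].
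\]
The Hessian in $(\varphi,\vartheta)$ is the positive definite matrix
\[
Q=\sqrt3\begin{bmatrix}21/2&-9/2\\-9/2&357/50\end{bmatrix}.
\]
By compactness and the implicit function theorem, the minimizer remains unique, smooth and with $\rho>0$ near $(\bar\bx,\bar\bv)$. Also $\|\bP_\bu-\bx_{A_1}\|\le v_1\|\bd\|/(1-v_1)$, which is close to $\sqrt3<5$, so $\bP_\bu\notin\T$. Lemma~\ref{lem:margin} now gives the claim on feasibility. The envelope theorem gives $\nabla V_1$, together with $\partial V_1/\partial v_1=-9\sqrt3$ and $\partial V_1/\partial v_2=-27\sqrt3$ at $(\bar\bx,\bar\bv)$. This proves \eqref{eq:first}.

At the minimizer,
\[
\partial_\varphi\bp^1=[-3\bn,\mathbf0,3\bn],\quad
\partial_\vartheta\bp^1=\Big[\mathbf0,-\tfrac{[5,\sqrt2]}{5\sqrt3},-\bn\Big].
\]
Their inner products with $\bze$ form the vector
\[
B(\bze)=\tfrac{2\sqrt2}{3}\big[-\beta_1-3\beta_0,\ \beta_0-\tfrac15\beta_2\big],
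\]
and $\bze'\cdot\nabla^2V_1\,\bze=-B(\bze')\cdot Q^{-1}B(\bze)$. Now $B(\bxi^1)=0$, $B(\bxi^2)=\frac{2\sqrt2}{3}[-4,\frac45]$ and $Q\,[13,5]^T=-\frac{57\sqrt3}{2}[-4,\frac45]^T$. These give \eqref{eq:second}.
\end{proof}

Two consequences of \eqref{eq:margin} will be used without comment. If $\bp=\nabla V_i(\by,\bv)$, then $V_i(\by,\bv)=\bp\cdot\by$, and $V_i(\by',\bv)\le\bp\cdot\by'$ for every $\by'$.

\subsection{A test for compatibility}

\begin{lemma}\label{lem:compat}
Let $\bp^1=\nabla V_1(\bar\bx+\bze,\bv)$ and $\bp^2=\nabla V_2(\bar\bx+\bze',\bv)$, with $\bze,\bze',\bet$ small. Uniformly in $a,b\ge0$ with $a+b=1$,
\[
H(a\bp^1+b\bp^2,\bv)=-\frac{ab}{n_a}\big[\Lambda_1(\bze)+\Lambda_2(\bze')+R\big],
\]
where $R=O(\|\bze\|^2+\|\bze'\|^2+\|\bet\|)$.
\end{lemma}
\begin{proof}
By \eqref{eq:mix} no block of $a\bp^1+b\bp^2$ vanishes, so the left side is smooth in $(a,\bze,\bze',\bet)$. It is zero for $a=0$ and for $a=1$, so it equals $ab\,G$ with $G$ smooth. By \eqref{eq:mix}, $G=0$ when $(\bze,\bze',\bet)=0$, and the gradient of $H$ in $\bp$ is then $(a\bxi^1+b\bxi^2)/n_a$. The chain rule and \eqref{eq:second} show that the differentials of $G$ in $\bze$ and $\bze'$ are there $-\Lambda_1/n_a$ and $-\Lambda_2/n_a$. This holds for $0<a<1$, and at the endpoints by continuity. Apply Taylor's theorem to $G$.
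\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Sufficient information}

\begin{theorem}\label{thm:upper}
At every initial state $\bx$ the following hold.

(i) For each $\bv$, one of $\pi_1,\pi_2$ secures $J^{\rm ord}(\bx,\bv)$ against $\bv$.

(ii) If $\eps>0$ and $v_1/v_2$ is constant on $\mathcal S$, then $N(\bx,\eps,\mathcal S)\le2$.

(iii) If $\eps>0$ and $\nu\in(0,1)$, a single strategy $\eps$-serves all pairs with $\nu\le v_1\le(1+\eps)\nu$. Consequently
\begin{equation}\label{eq:upper}
N(\bx,\eps,\mathcal V)\le\Big\lceil\frac{\ln(1/v_1^{\rm pub})}{\ln(1+\eps)}\Big\rceil .
\end{equation}
\end{theorem}
\begin{proof}
(i) If order $i$ is feasible, use $\pi_i$. If $J^*\ge1$, the two Attackers cannot both have the escaping control of Lemma~\ref{lem:parallel}(i), so some $\pi_i$ secures $1$.

(ii) The set $\mathcal S$ lies on a ray. For each $k\in\{1,2\}$ that occurs as a value of $J^*$ on $\mathcal S$, let $\bv^k$ be the supremum of the pairs in $\mathcal S$ with that value. By monotonicity some strategy secures $k$ against $\bv^k/(1+\eps)$. It $\eps$-serves all those pairs. Pairs with $J^*=0$ are served by any strategy.

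(iii) Let $k$ be the maximum of $J^*(\bx,(\nu,v_2))$ over $v_2\in(0,1)$, and let $\lambda$ be the supremum of the $v_2$ attaining it. Some strategy $\gamma$ secures $k$ against $(\nu,\lambda/(1+\eps))$. Play $\gamma$ against the real $A_1$ and a fictitious copy of $A_2$. The copy has the velocity of $A_2$ whenever $\|\bu_2\|\le\lambda/(1+\eps)$, and rests otherwise.

Let the Attackers have speeds $\bv/(1+\eps)$, with $\bv$ in the strip. If $v_2\le\lambda$, the copy coincides with $A_2$, and at least $k\ge J^*(\bx,\bv)$ Attackers are captured. If $v_2>\lambda$, then $J^*(\bx,\bv)\le k-1$, and the copy accounts for at most one of the $k$ captures. Covering $\mathcal V$ by strips gives \eqref{eq:upper}.
\end{proof}

\subsection{The third arc of critical speed pairs}

For $r>0$ define the open set of initial states
\begin{equation}
\mathcal X_r=\{\bx_0\mid\|\bx_0-\bar\bx+r(\bxi^1+\bxi^2)\|<r^3\}.
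\end{equation}
\emph{For the rest of this section, $r$ is sufficiently small, $\bx_0\in\mathcal X_r$, and speed pairs satisfy $\|\bet\|_\infty\le2r^2$. All constants in $O(\cdot)$ are absolute.}

Put $\kappa=24c_0\approx0.432$. Since $\Lambda_i(\bxi^j)=2\kappa$, Lemma~\ref{lem:base} gives, for $s_1,s_2=O(r)$,
\begin{equation}\label{eq:plane}
V_i(\bar\bx+s_1\bxi^1+s_2\bxi^2,\bv)=\eta_i-\kappa s_j^2+O(r^3).
\end{equation}
In particular,
\begin{equation}\label{eq:start}
V_i(\bx_0,\bv)=\eta_i-\kappa r^2+O(r^3).
\end{equation}
To leading order, the critical curves of the two orders are therefore the lines $\eta_1=\kappa r^2$ and $\eta_2=\kappa r^2$. The true boundary cuts their corner along the parabola
\begin{equation}
\bet^c=\kappa r^2\,(2c-c^2,\ -2c-c^2),\qquad-1\le c\le1 .
\end{equation}

\begin{theorem}\label{thm:arc}
There is an absolute constant $C$ such that, for small $r$, $\bx_0\in\mathcal X_r$, $\|\bet\|_\infty\le2r^2$ and $c\in[-1,1]$:

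(i) if $\eta_i\ge\eta_i^c+Cr^3$ for $i=1,2$, then $J^*(\bx_0,\bv)=2$;

(ii) if $\eta_i\le\eta_i^c-Cr^3$ for $i=1,2$, then $J^*(\bx_0,\bv)\le1$.
\end{theorem}
\begin{proof}
Let $a=(1+c)/2$, $b=(1-c)/2$ and $\by=\bar\bx+cr(\bxi^1-\bxi^2)$. Then $\by-\bx_0=2r(a\bxi^1+b\bxi^2)+O(r^3)$.

(i) The Defender uses the velocity $\hat\bu$ of \eqref{eq:mix} for the time $t_0=2rn_a$. Let $v_i\bz_i$ be the mean velocity of $A_i$ during that time. The state reached is $\by+\bze+O(r^3)$, where $\bze=\frac{t_0}{3}[\bz_1-\hat\bz_1,\bz_2-\hat\bz_2,\mathbf0]$. Since $\|\bz_i\|\le1$, we have $1-\hat\bz_i\cdot\bz_i\ge\frac12\|\bz_i-\hat\bz_i\|^2$, and so
\[
(a\bar\bp^1+b\bar\bp^2)\cdot\bze=n_at_0\sum_i(1-\hat\bz_i\cdot\bz_i)\ge\frac{9}{4r}\|\bze\|^2 .
\]
Now use \eqref{eq:plane} at $\by$, the estimate $\nabla V_i=\bar\bp^i+O(r)$, and the identity $a\eta_1^c+b\eta_2^c=\kappa c^2r^2$. At the state reached,
\[
aV_1+bV_2\ge Cr^3+\frac{9}{4r}\|\bze\|^2-O(r\|\bze\|)-O(r^3).
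\]
Minimizing over $\|\bze\|$ gives the lower bound $Cr^3-O(r^3)$, which is positive for large $C$. Some order $i$ is then feasible, and the Defender continues with $\pi_i$.

(ii) Let $\by'=\by+Mr^2(\bxi^1+\bxi^2)$ and $\bp^i=\nabla V_i(\by',\bv)$. Then $(\Lambda_1+\Lambda_2)(\by'-\bar\bx)=4\kappa Mr^2$. The remainder in Lemma~\ref{lem:compat} is $O(r^2)$, independently of $M$ once $Mr\le1$. So $\bp^1,\bp^2$ are compatible for a large absolute $M$. Taylor's theorem at $\by'$, with \eqref{eq:second} and \eqref{eq:start}, gives
\begin{align*}
\bp^1\cdot\bx_0&=V_1(\bx_0,\bv)+\kappa(2rb)^2+O(r^3)\\
&=\eta_1-\eta_1^c+O(r^3).
\end{align*}
Likewise $\bp^2\cdot\bx_0=\eta_2-\eta_2^c+O(r^3)$. Both are negative for large $C$, and Lemma~\ref{lem:response}(ii) applies.
\end{proof}

\begin{remark}
Take $\bet=\frac12\kappa r^2\one$. Both margins are negative by \eqref{eq:start}, so this pair lies strictly above the envelope $h$ of \cite{wu}. Yet $J^*=2$, by Theorem~\ref{thm:arc} with $c=0$: the Defender moves straight up, and whatever the Attackers do, one order becomes feasible. Thus $h$ describes $J^{\rm ord}$, and the assertion in \cite[Lemma 5]{wu} that $J^*\le1$ above $h$ fails when the order may be chosen during play.
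\end{remark}

\subsection{The phase before the order is decided}

The error $O(r^3)$ in Theorem~\ref{thm:arc} is too large to compare two very close speed pairs. We therefore describe the boundary exactly by means of a short auxiliary game. Let $\tau=4r$, $\bmm_i=\langle\be_i+\bw_i\rangle$ and
\[
K_i=\{\bz\mid\|\bz\|\le1,\ \bz\cdot\bmm_i\ge\tfrac12\}.
\]
The convex set $K_i$ contains $\be_i$ and $\bw_i$, since $\be_i\cdot\bmm_i=\bw_i\cdot\bmm_i=1/\sqrt3$. In the auxiliary game the Attackers choose normalized controls $\bz_i(t)\in K_i$ on $[0,\tau]$, and the Defender replies nonanticipatively. A play has the terminal state
\[
\by(\bet)=\bx_0+\int_0^\tau[v_1\bz_1,v_2\bz_2,\bu_D]\,dt
\]
and the terminal margins $F_i(\bet)=V_i(\by(\bet),\bv)$. Define
\begin{equation}
\Phi(\bet)=\sup_{\gamma}\ \inf_{\bz_1,\bz_2}\ \max\{F_1(\bet),F_2(\bet)\}.
\end{equation}
The strategies and plays of this game do not depend on $\bet$. Let $\delta=\|\bet'-\bet\|_\infty$. By \eqref{eq:first}, every play satisfies
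\begin{equation}\label{eq:shift}
F_i(\bet')-F_i(\bet)=\eta_i'-\eta_i+O(r\delta).
\end{equation}
Hence
\begin{equation}\label{eq:phi}
\begin{gathered}
|\Phi(\bet')-\Phi(\bet)|\le(1+O(r))\,\delta,\\
\Phi(\bet+\theta\one)-\Phi(\bet)=(1+O(r))\,\theta .
\end{gathered}
\end{equation}

Call a state \emph{late} if it lies within $r^2$ of a terminal state. At late states the Defender can no longer win from two negative margins.

\begin{lemma}\label{lem:late}
Let $\by$ be late, and evaluate $V_i$ at $(\by,\bv)$.

(i) If $|V_1|,|V_2|\le r^{3/2}$, then $\nabla V_1,\nabla V_2$ are compatible with gap $c_0r$.

(ii) If $V_1<0$ and $V_2<0$, then $J^*(\by,\bv)\le1$.
\end{lemma}
\begin{proof}
Write $\bze=\by-\bar\bx=O(r)$ in the form \eqref{eq:coords}.

(i) Put $\hat\alpha=2\alpha_0-\alpha_1-\alpha_2$ and $\hat\beta=2\beta_0-\beta_1-\beta_2$. By \eqref{eq:angles}, $\bar\bp^1\cdot\bze=\hat\alpha-\hat\beta/3$ and $\bar\bp^2\cdot\bze=\hat\beta-\hat\alpha/3$. Since $V_i=\bar\bp^i\cdot\bze+O(r^2)$, both $\hat\alpha$ and $\hat\beta$ are $O(r^{3/2})$. Eliminating $\alpha_0$ and $\beta_0$ gives $(\Lambda_1+\Lambda_2)(\bze)=c_0S+O(r^{3/2})$, where
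\[
S=(18\alpha_1+30\beta_1)+(18\beta_2+30\alpha_2)
\]
depends only on the positions of the Attackers. At $\bx_0$ we have $S=-96r+O(r^3)$. If $s\be_i+s'\bw_i\in K_i$, then $s+s'\ge\sqrt3/2$ and $|s-s'|\le\sqrt{3/2}$, so
\[
18s+30s'\ge12\sqrt3-6\sqrt{3/2}>13 .
\]
At $\by$, therefore, $S\ge-96r+26\tau-O(r^2)=8r-O(r^2)$. The claim follows from Lemma~\ref{lem:compat} and the homogeneity of $H$, because $ab/n_a\ge\frac12\min\{a,b\}$ when $a+b=1$.

(ii) If (i) applies, use Lemma~\ref{lem:response}(ii). Otherwise we may assume by symmetry that $V_2<-r^{3/2}$. Take $\bp^1=\nabla V_1(\by,\bv)$ and $\bp^2=\nabla V_2(\bar\bx+Mr\bxi^1,\bv)$, with an absolute $M$ so large that $\Lambda_1(\bze)+2\kappa Mr\ge r$. These are compatible by Lemma~\ref{lem:compat}. Moreover $\bp^1\cdot\by=V_1<0$ and $\bp^2\cdot\by=V_2+O(r^2)<0$. Apply Lemma~\ref{lem:response}(ii) again.
\end{proof}

Deception enters in part (ii) of the next lemma. The Attackers respect two speed limits at once, as in the information-limiting strategies of \cite{shishika}. This forces the Defender to find, up to a small error, one order that works for both speed pairs.

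\begin{lemma}\label{lem:two}
(i) If $\Phi(\bet)>0$, then $J^*(\bx_0,\bv)=2$.

(ii) Suppose one strategy secures $2$ from $\bx_0$ against both $\bv$ and $\bv'$, and $\delta=\|\bet-\bet'\|_\infty\le r^4$. Then
\begin{equation}
\Phi(\bet\wedge\bet')\ge-O(r\delta).
\end{equation}
In particular, $J^*(\bx_0,\bv)=2$ implies $\Phi(\bet)\ge0$.
\end{lemma}
\begin{proof}
(i) Define a map $\Pi_i$ from the unit disc to $K_i$ that fixes $K_i$ and sends every other point to the nearest point of the chord $\{\bz\in K_i\mid\bz\cdot\bmm_i=\frac12\}$. The vector $\Pi_i\bz-\bz$ lies in the convex cone of half-angle $30^\circ$ about $\bmm_i$. Indeed, it is a nonnegative multiple of $\bmm_i$ unless $\Pi_i\bz$ is an end of the chord, and in that case the bound follows from $(\Pi_i\bz-\bz)\cdot\Pi_i\bz\ge0$. Nonzero vectors of this cone make angles below $85^\circ$ with both $\be_i$ and $\bw_i$.

Take an auxiliary strategy with a positive guarantee, and apply it to the controls $\Pi_i(\bu_i/v_i)$. At time $\tau$ the real position of $A_i$ is its auxiliary position minus a vector of the cone. Between the two states, the $A_i$ block of each $\nabla V_k$ is $-3\be_i+O(r)$ or $-3\bw_i+O(r)$. So each real margin is at least the auxiliary one. Some order is therefore feasible at time $\tau$, and Lemma~\ref{lem:parallel} applies.

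(ii) Let $\bv^-=\bv\wedge\bv'$. Define an auxiliary strategy by replying to $(\bz_1,\bz_2)$ as the given strategy replies to $(v_1^-\bz_1,v_2^-\bz_2)$. Fix a play, and let $\by$ be the real state at time $\tau$. It is late, being within $O(r\delta)$ of $\by(\bet\wedge\bet')$. By \eqref{eq:first},
\[
F_i(\bet\wedge\bet')=\min\{V_i(\by,\bv),V_i(\by,\bv')\}+O(r\delta).
\]
It is therefore enough to prove that
\[
\sigma\triangleq-\max_i\min\{V_i(\by,\bv),V_i(\by,\bv')\}\le O(r\delta).
\]
As long as the Attackers have respected the limits $\bv^-$, the continuation of the strategy secures $2$ against both pairs. By Lemma~\ref{lem:late}(ii), at any late state reached in this way,
\begin{equation}\label{eq:alive}
\max_iV_i(\cdot,\bv)\ge0\quad\text{and}\quad\max_iV_i(\cdot,\bv')\ge0 .
\end{equation}
Assume $\sigma>0$. By \eqref{eq:alive}, after exchanging $\bv$ and $\bv'$ if necessary,
\begin{align*}
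V_1(\by,\bv)&\le-\sigma<0\le V_1(\by,\bv'),\\
V_2(\by,\bv')&\le-\sigma<0\le V_2(\by,\bv).
\end{align*}
Hence $\delta>0$ and all four margins are $O(\delta)$. By Lemma~\ref{lem:late}(i), the vectors $\nabla V_i(\by,\bv)$ are compatible at $\bv$ with gap $c_0r$.

Let the Attackers use Lemma~\ref{lem:response}(i), with speeds $\bv^-$, for a further time $\Delta=M\delta/r$. Here $M$ is a large absolute constant and $\omega=\delta\Delta$. Since $\Delta=O(r^3)$, the state $\by'$ reached is late. For both $i$,
\begin{equation}\label{eq:hold}
V_i(\by',\bv)\le V_i(\by,\bv)+O(\delta\Delta),
\end{equation}
and for at least one index $k$,
\begin{equation}\label{eq:drop}
V_k(\by',\bv)\le V_k(\by,\bv)-\tfrac12c_0M\delta+O(\delta\Delta).
\end{equation}
The mixed second derivatives of $V_i$ are bounded, so \eqref{eq:hold} and \eqref{eq:drop} also hold with $\bv'$ in place of $\bv$. For large $M$, \eqref{eq:drop} makes $V_k(\by',\cdot)$ negative for both pairs. If $k=2$, then \eqref{eq:alive} and \eqref{eq:hold} give $0\le V_1(\by',\bv)\le-\sigma+O(\delta\Delta)$. If $k=1$, they give the same bounds for $V_2(\by',\bv')$. In both cases $\sigma=O(r^3\delta)$.
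\end{proof}

By Theorem~\ref{thm:arc} with $c=0$ and Lemma~\ref{lem:two}, $\Phi(-Cr^3\one)\le0\le\Phi(Cr^3\one)$. Hence $\Phi(\mathbf0)=O(r^3)$. Let $I=(-r^2/20,r^2/20)$. By \eqref{eq:phi}, for each $s\in I$ there is a unique $\phi(s)\in[-r^2/10,r^2/10]$ such that $\Phi$ vanishes at
\begin{equation}
\bet(s)\triangleq(\phi(s)+s,\ \phi(s)-s),
\end{equation}
and $\phi$ is Lipschitz. By Lemma~\ref{lem:two}, this curve is exactly the boundary between $J^*=2$ and $J^*\le1$ in the middle of the third arc.

Lemma~\ref{lem:two}(ii) would say little if the curve were a fine staircase with $|\phi'|$ very close to $1$. The next lemma excludes this.

\begin{lemma}\label{lem:slope}
There is an absolute $c_1>0$ such that $|\phi'(s)|\le1-c_1\sqrt r$ wherever $\phi'(s)$ exists.
\end{lemma}
\begin{proof}
Let $\bet=\bet(s)$. Since $\eta_i\le0.15r^2$, \eqref{eq:start} gives
\begin{equation}\label{eq:deficit}
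V_i(\bx_0,\bv)\le-r^2/4,\qquad i=1,2 .
\end{equation}
Fix $\omega\in(0,r^2/10)$ and an auxiliary strategy $\gamma$ that guarantees $\max_iF_i(\bet)\ge-\omega$. Fix a small $\theta>0$. Given the Attackers' controls, put
\[
E(t)=\int_0^t\big[(1-\be_1\cdot\bz_1)+(1-\bw_2\cdot\bz_2)\big]\,dt' .
\]
As long as $E(t)<E_0\triangleq r^2/24$, let
\[
\tilde\bz_1=(1-\theta)\bz_1+\theta\be_1,\qquad\tilde\bz_2=(1-\theta)\bz_2+\theta\bw_2 .
\]
Afterwards let $\tilde\bz_i=\bz_i$. These controls lie in $K_i$. Consider the new auxiliary strategy that replies to $\bz$ as $\gamma$ replies to $\tilde\bz$. Write $\by,F_i$ and $\tilde\by,\tilde F_i$ for the terminal data of the two plays at $\bet$.

Since $\|\bz_1-\be_1\|^2+\|\bz_2-\bw_2\|^2\le2\dot E$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\|\by-\tilde\by\|\le\theta\sqrt{2\tau E_0}=O(\theta r^{3/2}).
\end{equation}
At least one of the following two cases occurs.

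Case 1: $\tilde F_2\ge-\omega$. By \eqref{eq:cs}, $F_2\ge-\omega-C'\theta r^{3/2}$ for an absolute $C'>0$.

Case 2: $\tilde F_1\ge-\omega$. We first show that $E(\tau)\ge E_0$. Let $\bp=\nabla V_1(\bx_0,\bv)$. Since $H(\bp,\bv)=0$, along the play with controls $\tilde\bz$ we have
\[
\bp\cdot\dot\bx\le\sum_{k=1}^2v_k\|\bp_k\|\big(1+\langle\bp_k\rangle\cdot\tilde\bz_k\big)\le3\dot E+O(r^2).
\]
The last step uses $\bp=\bar\bp^1+O(r)$ and the inequality $1-\bff\cdot\bz\le2(1-\be\cdot\bz)+\|\bff-\be\|^2$, valid for unit vectors $\be,\bff$ and $\|\bz\|\le1$. If $E(\tau)<E_0$, then \eqref{eq:deficit} would give
\[
\tilde F_1\le\bp\cdot\tilde\by\le-r^2/4+r^2/8+O(r^3)<-\omega ,
\]
a contradiction. So the modification of the controls stops exactly when $E=E_0$. From $\nabla V_1=\bar\bp^1+O(r)$ and \eqref{eq:cs} we obtain
\[
F_1=\tilde F_1+\theta E_0+O(\theta r^{5/2}).
\]

Now replace $\bet$ by $\bet+\theta(-r^2/48,\,2C'r^{3/2})$. By \eqref{eq:shift}, whose error is here $O(\theta r^{5/2})$, the new strategy guarantees $-\omega$ in both cases. Let $\omega\to0$ and rescale $\theta$. With $\chi=\sqrt r/(96C')$, we get
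\[
\Phi\big(\bet(s)+\theta(-\chi,1)\big)\ge0\quad\text{for all small }\theta>0 .
\]
By \eqref{eq:phi} this means $\phi(s-\frac{1+\chi}{2}\theta)\le\phi(s)+\frac{1-\chi}{2}\theta$. Hence $-\phi'(s)\le1-\chi$. Exchanging the roles of the two orders gives $\phi'(s)\le1-\chi$.
\end{proof}

\subsection{Necessary information}

\begin{theorem}\label{thm:lower}
Suppose $v_1^{\rm pub},v_2^{\rm pub}<1/3$. For every sufficiently small $r>0$ and every $\bx_0\in\mathcal X_r$, there are $c_2,\eps_0>0$ such that
\begin{equation}
N(\bx_0,\eps,\mathcal V)\ge c_2/\eps\qquad\text{for }0<\eps<\eps_0 .
\end{equation}
This remains true if $\mathcal V$ is replaced by the set of pairs in $\mathcal V$ with $J^*(\bx_0,\bv)=2$. Consequently,
\[
\log_2N(\bx_0,\eps,\mathcal V)-\log_2(1/\eps)
\]
stays bounded as $\eps\to0$, and $N(\bx_0,0,\mathcal V)$ is infinite.
\end{theorem}
\begin{proof}
(1) A set on which the boundary is nearly straight. The Lipschitz function $\phi$ is differentiable almost everywhere. At each point $s$ of differentiability there is a positive integer $m$ such that
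\begin{equation}\label{eq:flat}
|\phi(s')-\phi(s)-\phi'(s)(s'-s)|\le r|s'-s|
\end{equation}
for all $s'\in I$ with $|s'-s|\le1/m$. By countable subadditivity, one value of $m$ works on a set $Z\subset I$ of positive outer measure $|Z|$. Passing to a subset, we may assume that $Z$ has diameter at most $\min\{1/m,r^4/3\}$.

Take $s<s'$ in $Z$, and put $\ell=s'-s$ and $k=\phi'(s)$. Since $|k|\le1$, \eqref{eq:flat} gives
\[
\bet(s)\wedge\bet(s')=\bet(s)-(0,(1-k)\ell)+O(r\ell).
\]
Let $s''=s+\frac{1-k}{2}\ell\in[s,s']$. Applying \eqref{eq:flat} again,
\[
\bet(s)\wedge\bet(s')=\bet(s'')-\tfrac{1-k^2}{2}\,\ell\,\one+O(r\ell).
\]
Now $\Phi(\bet(s''))=0$, and $1-k^2\ge c_1\sqrt r$ by Lemma~\ref{lem:slope}. So \eqref{eq:phi} yields, for small $r$,
\begin{equation}\label{eq:below}
\Phi\big(\bet(s)\wedge\bet(s')\big)\le-\tfrac13c_1\sqrt r\,\ell .
\end{equation}

(2) Each strategy serves only a short piece. For $s\in Z$, let $\bv^s$ be the pair with coordinates $\bet(s)+\eps\one$. For small $r$ and then small $\eps$, it lies in $\mathcal V$, and $J^*(\bx_0,\bv^s)=2$ by \eqref{eq:phi} and Lemma~\ref{lem:two}(i).

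Suppose one strategy $\eps$-serves both $\bv^s$ and $\bv^{s'}$. It then secures $2$ against $\bv^s/(1+\eps)$ and $\bv^{s'}/(1+\eps)$. These pairs have coordinates $\bet(s)+O(\eps)$ and $\bet(s')+O(\eps)$, at distance at most $3\ell\le r^4$ from each other. Lemma~\ref{lem:two}(ii) and \eqref{eq:phi} give
\[
\Phi\big(\bet(s)\wedge\bet(s')\big)\ge-O(r\ell+\eps).
\]
Comparing with \eqref{eq:below}, we find $\ell\le C''\eps/\sqrt r$ for an absolute $C''$.

(3) Counting. A list of $N$ strategies that $\eps$-serves all the pairs $\bv^s$ covers $Z$ by $N$ sets of diameter at most $C''\eps/\sqrt r$. Hence $N\ge|Z|\sqrt r/(C''\eps)$, and $Z$ does not depend on $\eps$. The matching upper bound is \eqref{eq:upper}. Finally, a strategy that $0$-serves a pair also $\eps$-serves it for every $\eps>0$, so $N(\bx_0,0,\mathcal V)$ is infinite.
\end{proof}

\begin{remark}
The pairs used in the proof all have the same value $J^*=2$. Telling the Defender the value of the game, or which orders are initially feasible, can thus save only a bounded number of bits. Up to a bounded number of bits, no message is better at these states than the leading digits of one Attacker's speed.
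\end{remark}

\section{Conclusion}

We have measured the Attackers' information advantage by the length of the message that cancels it. For any positive speed margin, one bit is enough when the Attackers have a common unknown speed. When their speeds are unknown separately, with public lower bounds below $1/3$, the length needed grows as $\log_2(1/\eps)$ on an open set of states, and this rate is the largest possible. Heterogeneity alone does not cause this, as Theorem~\ref{thm:upper}(i) shows. It arises from heterogeneity together with the Defender's freedom to postpone the choice of order.

The lower bound is local, its constants are not explicit, and it concerns deterministic strategies. It remains open to characterize the states at which a finite message suffices, and to find the corresponding rate for more than two Attackers.

\begin{thebibliography}{99}
\bibitem{isaacs} R. Isaacs, \emph{Differential Games}. New York: Wiley, 1965.
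\bibitem{garcia} E. Garcia, A. Von Moll, D. W. Casbeer, and M. Pachter, ``Strategies for defending a coastline against multiple attackers,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2019.
\bibitem{yan} R. Yan, Z. Shi, and Y. Zhong, ``Cooperative strategies for two-evader-one-pursuer reach-avoid differential games,'' \emph{Int. J. Syst. Sci.}, vol. 52, 2021.
\bibitem{deng} R. Deng, Z. Shi, and Y. Zhong, ``Reach-avoid games with two cooperative attackers: Value function and singular surfaces,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, 2023.
\bibitem{shishika} D. Shishika, A. Von Moll, D. Maity, and M. Dorothy, ``Deception in differential games: Information limiting strategy to induce dilemma,'' arXiv:2405.07465, 2024.
\bibitem{wu} X. Wu, S. Tan, W. Wang, and Z. Han, ``Deception in reach-avoid game with unknown heterogeneous attackers speed information,'' arXiv:2609.06953, 2026.
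\bibitem{bh} J. V. Breakwell and P. Hagedorn, ``Point capture of two evaders in succession,'' \emph{J. Optim. Theory Appl.}, vol. 27, pp. 89--97, 1979.
\bibitem{shevchenko} I. I. Shevchenko, ``On successive pursuit,'' \emph{Autom. Remote Control}, vol. 42, no. 11, pp. 1472--1477, 1981.
\bibitem{agasti} A. Agasti, J. Mohanan, N. Sobanbabu, P. V. Reddy, and B. Bhikkaji, ``Real-time Pareto strategy synthesis for single-pursuer multi-evader target guarding under asymmetric information,'' arXiv:2612.05312, 2026.
\bibitem{pelc} A. Pelc and R. N. Yadav, ``Cost vs. information tradeoffs for treasure hunt in the plane,'' arXiv:1902.06090, 2019.
\bibitem{ek} R. J. Elliott and N. J. Kalton, ``The existence of value in differential games,'' \emph{Mem. Amer. Math. Soc.}, no. 126, 1972.
\bibitem{petrosyan} L. A. Petrosjan, \emph{Differential Games of Pursuit}. Singapore: World Scientific, 1993.
\bibitem{ks} N. N. Krasovskii and A. I. Subbotin, \emph{Game-Theoretical Control Problems}. New York: Springer, 1988.
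\end{thebibliography}

\end{document}
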